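# On densely sharp minima and lower Lipschitz stability in vector optimization, with applications to piecewise linear multicriteria problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the efficient points, or the solutions, of a vector optimization problem with a Lipschitz objective are lower Lipschitz under every Lipschitz perturbation of the feasible set that has the domination property. We show that dense sharpness, a condition weaker than uniform sharpness, is sufficient. It is also necessary if the objective is open at a linear rate modulo the ordering cone and the feasible set is compact, or satisfies completeness and lower boundedness assumptions. No convexity is needed. In this converse the reciprocal of the sharpness constant is at most quadratic in the stability constant, and for solutions the exponent 2 is optimal. For compact feasible sets we compute the worst-case displacement exactly. As an application, we obtain lower Lipschitz continuity of the efficient points of all piecewise linear problems with compact feasible set and polyhedral ordering cone.

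**Keywords:** vector optimization, sharp solutions, lower Lipschitz continuity, domination property, mixed-integer multicriteria problems

## 1 Introduction

Let $X$ and $Y$ be real normed spaces with open unit balls $B_X$ and $B_Y$, and put $B(x,r)=x+rB_X$. The space $Y$ is ordered by a closed convex pointed cone $\mathcal K\ne\{0\}$. We write $y\le y'$ if $y'-y\in\mathcal K$, and $y<y'$ if in addition $y\ne y'$. We study the problem

$$(VOP)\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A,$$

where $A\subset X$ is nonempty and $f:X\to Y$ is Lipschitz on $X$ with constant $L_f>0$.

For $D\subset X$, the set of *solutions* $S(D)$ consists of those $x\in D$ for which no $z\in D$ satisfies $f(z)<f(x)$. The set of *efficient points* is $E(D)=f(S(D))$. We put $S=S(A)$ and $E=E(A)$. The set $D$ has the *domination property* (DP) if for each $z\in D$ there is $x\in S(D)$ with $f(x)\le f(z)$. Compact sets have (DP), see [5]. Throughout, $A$ is assumed to have (DP).

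Let $U$ be a normed space. We call $F:U\rightrightarrows X$ *admissible*, with constant $L_c>0$, if $F(u_0)=A$ and, for all $u$ near $u_0$, the set $F(u)$ has (DP) and

$$A\subset F(u)+L_c\|u-u_0\|B_X,\qquad F(u)\subset A+L_c\|u-u_0\|B_X .$$

Bednarczuk [3, Theorem 4.1] proved that if $F$ is admissible and all solutions of (VOP) are globally sharp with a common constant, then $u\mapsto E(F(u))$ is lower Lipschitz at $u_0$. She obtained the same for $u\mapsto S(F(u))$ when the solutions of all perturbed problems are uniformly sharp.

Further sufficient conditions for Lipschitz and Hölder estimates are given in [2, 4, 11], and in [15] for ideal solutions. Linear problems with perturbed right-hand sides are studied in [7]. The recent sensitivity analysis [1] works with uniform Henig efficiency. Characterizations are known for a different property, the persistence of a given solution under perturbations of the objective with small slope [13, 14]. Stability under all perturbations, without rates, belongs to the theory of essential solutions, see e.g. [16]. We know of no earlier condition that is necessary and sufficient for the conclusion of [3, Theorem 4.1] to hold for all admissible $F$ in a nonconvex problem.

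Our main result, Theorem 4.1, gives such a condition. It involves only the unperturbed problem, and asks that within distance $r$ of each solution (or efficient point) there be one that is sharp at scale $r$. This is always sufficient. It is necessary when $f$ satisfies the openness condition (O) of Section 3 and $A$ is compact. Compactness may be replaced by completeness and a lower bound.

Section 2 introduces dense sharpness and derives it from estimates of level sets. In Section 3 we compute the effect of the worst perturbation. Section 4 contains the characterization and an example showing that its quantitative form has the optimal order. Section 5 treats piecewise linear problems. Upper Lipschitz estimates are not considered.

## 2 Sharp and densely sharp solutions

To treat solutions and efficient points together, let $h$ be either the identity of $X$ or $f$. Put $H(D)=h(S(D))$ and $H=H(A)$, so that $H=S$ or $H=E$. Put $(L_h,M)=(1,L_f)$ if $h=\mathrm{id}$, and $(L_h,M)=(L_f,1)$ if $h=f$. Then

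$$\|h(x)-h(x')\|\le L_h\|x-x'\|,\qquad \|f(x)-f(x')\|\le M\|h(x)-h(x')\|.$$

As in [17], we scalarize by a distance function. For $y\in Y$ and $x,a\in X$ put

$$\Delta(y)=d(y,-\mathcal K),\qquad \delta(x,a)=\Delta(f(x)-f(a)).$$

The function $\Delta$ is sublinear and vanishes exactly on $-\mathcal K$. Hence $\delta(x,a)=0$ if and only if $f(x)\le f(a)$, and

$$\delta(x,a)\le\delta(x,a')+\delta(a',a),\qquad \delta(x,a)\le\|f(x)-f(a)\|. \tag{1}$$

**Definition 2.1** *Let $\tau>0$ and $0<r\le\infty$. A point $\bar x\in A$ is $(\tau,r)$-sharp (relative to $h$) if*

$$\delta(x,\bar x)\ge\tau\min\{\|h(x)-h(\bar x)\|,\ r\}\quad\text{for all } x\in A. \tag{2}$$

*If $r=\infty$, we call it $\tau$-sharp.*

Such a point is a solution, since $f(x)\le f(\bar x)$ with $x\in A$ forces $h(x)=h(\bar x)$. For $h=\mathrm{id}$, a $\tau$-sharp point is a global sharp solution in the sense of [3] whose value is attained at no other feasible point (compare [12]). For $h=f$, $\tau$-sharpness means that $f(\bar x)$ is a global strict efficient point of order 1 in the sense of [3].

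**Definition 2.2** *Let $\emptyset\ne P\subset H$. Dense sharpness holds on $P$ with constant $\tau>0$ if*

**(DS)** *there is $r_0>0$ such that for every $p\in P$ and $0<r\le r_0$ some $(\tau,r)$-sharp point $\bar x$ satisfies $\|h(\bar x)-p\|\le r$.*

If all solutions are $\tau$-sharp, then (DS) holds on $H$. In that case $H$ is also closed in $h(A)$, because (2) passes to limits of $h(\bar x)$. Condition (DS) imposes no such restriction.

**Example 2.1** Let $X=Y=\mathbb R^2$ with the maximum norm, $\mathcal K=\mathbb R^2_+$, $f=\mathrm{id}$, and

$$A=\{(-v,v):0\le v\le1\}\cup\{(0,-1)\}.$$

Then $E=A\setminus\{(0,0)\}$ is not closed, so the solutions have no common sharpness constant. The point $(0,-1)$ is $1$-sharp, and $(-v,v)$ is $(1,r)$-sharp whenever $v\ge r$. Thus (DS) holds on $E$ with $\tau=r_0=1$.

For $a\in A$, $p\in H$ and $t>0$ define

$$\Lambda(a,t)=\{x\in A:\delta(x,a)<t\},\qquad \varphi(p,t)=\inf_{a\in A}\ \sup_{x\in\Lambda(a,t)}\|h(x)-p\| .$$

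If $s\in S$ and $f(s)\le f(a)$, then $s\in\Lambda(s,t)\subset\Lambda(a,t)$ by (1). By (DP), the infimum may therefore be taken over $a\in S$.

**Proposition 2.1** *If (DS) holds on $P$, then $\varphi(p,t)\le2t/\tau$ for $p\in P$ and $0<t\le\tau r_0$. If $p=h(\bar x)$ with $\bar x$ a $\tau$-sharp point, then $\varphi(p,t)\le t/\tau$ for all $t>0$.*

**Proof.** Put $r=t/\tau$. If $\bar x$ is $(\tau,r)$-sharp and $x\in\Lambda(\bar x,t)$, then (2) gives $\|h(x)-h(\bar x)\|<r$. Hence $\varphi(p,t)\le r+\|h(\bar x)-p\|$, which yields both assertions. ■

We now prove three converses. For $N>0$ and $P\subset H$ consider the condition

**(L)** *there is $t^*>0$ such that $\varphi(p,t)<Nt$ for all $p\in P$ and $0<t\le t^*$.*

Condition (L) provides a solution with a small level set at one level $t$, and this solution may change with $t$. Sharpness requires a single solution whose level sets are small at all lower levels simultaneously.

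**Proposition 2.2** *Let $h(A)$ be complete. If (L) holds on $H$, then (DS) holds on $H$ with*

$$1/\tau=4N(1+2MN).$$

**Proof.** Fix $p\in H$ and $0<r\le Nt^*$. Put

$$q=\frac1{1+2MN},\qquad t_j=q^j\,\frac rN\quad(j\ge0).$$

Take $s_0\in S$ with $h(s_0)=p$. Given $s_j\in S$, apply (L) to $h(s_j)$ and $t_j$ to find $s_{j+1}\in S$ such that

$$\|h(x)-h(s_j)\|\le Nt_j\quad\text{for all }x\in\Lambda(s_{j+1},t_j). \tag{3}$$

In particular $\|h(s_{j+1})-h(s_j)\|\le Nt_j$. By completeness, $h(s_j)\to h(\bar x)$ for some $\bar x\in A$, and

$$\delta(\bar x,s_{j+1})\le M\|h(\bar x)-h(s_{j+1})\|\le MN\frac{q}{1-q}\,t_j=\frac{t_j}2 .$$

By (1), every $x\in A$ with $\delta(x,\bar x)<t_j/2$ belongs to $\Lambda(s_{j+1},t_j)$. This includes $\bar x$ itself, so (3) with $j=0$ gives $\|h(\bar x)-p\|\le r$. Applying (3) to both $x$ and $\bar x$, we get

$$x\in A,\quad \delta(x,\bar x)<t_j/2\quad\Longrightarrow\quad\|h(x)-h(\bar x)\|\le2Nt_j. \tag{4}$$

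It remains to check (2) with $\tau=q/(4N)$. Let $x\in A$. If $\delta(x,\bar x)\ge t_0/2$, then $\delta(x,\bar x)\ge r/(2N)\ge\tau r$. If $\delta(x,\bar x)=0$, then (4) applies for all $j$, and $h(x)=h(\bar x)$. Otherwise $t_{j+1}/2\le\delta(x,\bar x)<t_j/2$ for some $j\ge 0$, and (4) gives

$$\|h(x)-h(\bar x)\|\le \frac{2N}{q}\,t_{j+1}\le\frac{4N}q\,\delta(x,\bar x).\qquad ■$$

For efficient points and cones with a bounded base, the dependence on $N$ is linear and the result holds on any subset $P$. The proof uses the idea of dilating the cone, which goes back to Henig [10] and to Borwein and Zhuang [6]. We also use Ekeland's principle [9]: if $g$ is lower semicontinuous, real-valued and bounded below on a nonempty complete metric space $Q$, and $\sigma>0$, then some $\beta\in Q$ satisfies $g(\beta)-g(y)<\sigma d(y,\beta)$ for all $y\in Q\setminus\{\beta\}$.

**Proposition 2.3** *Let $h=f$ and let $f(A)$ be complete. Suppose that $\ell\in Y^*$ satisfies $\|k\|\le\ell(k)$ for all $k\in\mathcal K$, and put $b=\|\ell\|$. If (L) holds on a nonempty set $P\subset E$, then (DS) holds on $P$ with*

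$$1/\tau=4bN+b+1 .$$

**Proof.** Note that $b\ge1$. For $y\in Y$ and $k\in\mathcal K$ we have $\|y\|\le\|y+k\|+\ell(k)\le(b+1)\|y+k\|-\ell(y)$. Hence

$$\|y\|\le(b+1)\Delta(y)-\ell(y). \tag{5}$$

Fix $p\in P$ and $0<r\le Nt^*$, and put $t=r/N$ and $\gamma=1/(4bN)$. By (L), there is $s\in S$ such that $\|f(x)-p\|\le Nt$ on $\Lambda(s,t)$. With $y_0=f(s)$, put

$$Q=\{y\in f(A):\ \Delta(y-y_0)\le\gamma\,\ell(y_0-y),\ \ \Delta(y-y_0)<t\}.$$

The set $Q$ contains $y_0$ and lies within distance $Nt$ of $p$. Thus every $y\in Q$ satisfies $\Delta(y-y_0)\le2\gamma bNt=t/2$. So "$<t$" may be replaced by "$\le t/2$" in the definition of $Q$, and $Q$ is complete and bounded.

Let $\beta\in Q$ be given by Ekeland's principle for $g=\ell$ and $\sigma=1/(1+(b+1)\gamma)$. Then $\|\beta-p\|\le r$. Take $y\in f(A)\setminus\{\beta\}$. If $\Delta(y-\beta)\ge t/2$, then $\Delta(y-\beta)\ge\tau r$.

Let now $\Delta(y-\beta)<t/2$, and suppose that $\Delta(y-\beta)\le\gamma\ell(\beta-y)$. Then $y\in Q$ by subadditivity of $\Delta$, while (5) gives $\sigma\|y-\beta\|\le\ell(\beta-y)$. This contradicts the choice of $\beta$. Hence $\ell(\beta-y)<\Delta(y-\beta)/\gamma$, and (5) yields

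$$\|y-\beta\|\le(4bN+b+1)\,\Delta(y-\beta).$$

Thus any $\bar x\in A$ with $f(\bar x)=\beta$ is $(\tau,r)$-sharp. ■

Recall that $f$ is *$\mathcal K$-convex* if $f((1-\theta)x+\theta x')\le(1-\theta)f(x)+\theta f(x')$ for all $x,x'\in X$ and $\theta\in[0,1]$.

**Proposition 2.4** *Let $h=\mathrm{id}$, let $A$ be convex and let $f$ be $\mathcal K$-convex. If (L) holds on $\{x_0\}\subset S$, then $x_0$ is $\tau$-sharp with $1/\tau=2N$.*

**Proof.** Take $x\in A$ and $\sigma>\delta(x,x_0)$. For $t\le t^*$ choose $s\in S$ such that $\Lambda(s,t)$ lies within distance $Nt$ of $x_0$. In particular $\|s-x_0\|\le Nt$. For small $t$ we have $\theta:=t/\sigma<1$ and, by (1), $\delta(x,s)<\sigma$.

The point $x_\theta=s+\theta(x-s)$ belongs to $A$ and satisfies $\delta(x_\theta,s)\le\theta\delta(x,s)<t$. Hence $\theta\|x-s\|=\|x_\theta-s\|\le2Nt$, that is, $\|x-s\|\le2N\sigma$. Let $t\to0$ and then $\sigma\to\delta(x,x_0)$. ■

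## 3 Worst-case perturbations

**Definition 3.1** *A nonempty set $P\subset H$ is stable if for every admissible $F$ there are $L>0$ and a neighbourhood $V$ of $u_0$ such that*

$$d(p,H(F(u)))\le L\,L_c\|u-u_0\|\quad\text{for all }p\in P,\ u\in V. \tag{6}$$

In the terminology of [3], (6) with $P=H$ says that $H\circ F$ is lower Lipschitz at $u_0$. With $P=\{p\}$ it says that $H\circ F$ is lower Lipschitz at $(u_0,p)$.

Let $\mathcal D_\varepsilon$ be the family of sets $D$ with (DP) such that $A\subset D+\varepsilon B_X$ and $D\subset A+\varepsilon B_X$. Put

$$w(p,\varepsilon)=\sup_{D\in\mathcal D_\varepsilon}d(p,H(D)),\qquad \lambda(P)=\limsup_{\varepsilon\to0^+}\ \sup_{p\in P}\frac{w(p,\varepsilon)}\varepsilon .$$

**Proposition 3.1** *Every $L>\lambda(P)$ can be used in (6) for every admissible $F$. For some admissible $F$, no $L<\lambda(P)$ can be used. In particular, $P$ is stable if and only if $\lambda(P)<\infty$.*

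**Proof.** For $u\neq u_0$ near $u_0$ we have $F(u)\in\mathcal D_\varepsilon$ with $\varepsilon=L_c\|u-u_0\|$. This gives the first assertion.

For the second, choose $\varepsilon_n$ strictly decreasing to $0$, $p_n\in P$ and $D_n\in\mathcal D_{\varepsilon_n}$ such that $d(p_n,H(D_n))/\varepsilon_n\to\lambda(P)$. On $U=\mathbb R$ put $F(\varepsilon_n)=D_n$, and $F(u)=A$ for all other $u$. This mapping is admissible with $u_0=0$ and $L_c=1$. ■

We now express $w$ through the unperturbed data. Put

$$\Sigma(a,\varepsilon)=B(a,\varepsilon)\cup\{x\in A+\varepsilon B_X:\ f(x)<f(z)\text{ for some }z\in B(a,\varepsilon)\},$$

$$\rho(p,\varepsilon)=\inf_{a\in A}\ \sup_{x\in\Sigma(a,\varepsilon)}\|h(x)-p\| .$$

The following two conditions are used only to bound $w$ from below.

**(O)** *There are $c,\varepsilon_0>0$ such that $f(x)+c\varepsilon B_Y\subset f(B(x,\varepsilon))-\mathcal K$ for all $x\in A+\varepsilon_0B_X$ and $0<\varepsilon\le\varepsilon_0$.*

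**(B)** *Either $A$ is compact, or there is $\ell\in Y^*$, positive on $\mathcal K\setminus\{0\}$, such that $\ell\circ f$ is bounded below on $A$.*

Condition (O) holds for the identity and for every bounded linear surjection between Banach spaces. It also holds if there are $v\in X$ and $e\in\operatorname{int}\mathcal K$ such that $f(x+tv)\ge f(x)+te$ for all $x\in X$ and $0<t\le1$. We fix $k_0\in\mathcal K$ with $\|k_0\|=1$.

**Theorem 3.1** *Let $p\in H$ and $\varepsilon>0$.*

*(i) $w(p,\varepsilon)\le\rho(p,\varepsilon)$.*

*(ii) If $A$ is compact, then $w(p,\varepsilon)=\rho(p,\varepsilon)$, and the supremum defining $w$ may be restricted to finite sets.*

*(iii) If (O) and (B) hold and $\varepsilon\le\varepsilon_0$, then $\rho(p,\varepsilon)\le w(p,\varepsilon')$ for all $\varepsilon'>\varepsilon$.*

*Consequently, if $A$ is compact, or if (O) and (B) hold, then for every nonempty $P\subset H$*

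$$\lambda(P)=\limsup_{\varepsilon\to0^+}\ \sup_{p\in P}\frac{\rho(p,\varepsilon)}\varepsilon. \tag{7}$$

**Proof.** (i). We use the domination argument of [3], started from an arbitrary feasible point. Let $D\in\mathcal D_\varepsilon$ and $a\in A$, and take $z\in D\cap B(a,\varepsilon)$. Either $z\in S(D)$, or (DP) gives $x\in S(D)\subset A+\varepsilon B_X$ with $f(x)<f(z)$. In both cases $S(D)$ meets $\Sigma(a,\varepsilon)$. As $a$ is arbitrary, $d(p,H(D))\le\rho(p,\varepsilon)$.

For (ii) and (iii), fix $R<\rho(p,\varepsilon)$. For each $a\in A$ there are $x_a\in A+\varepsilon B_X$ and $z_a\in B(a,\varepsilon)$ such that

$$\|h(x_a)-p\|>R,\qquad\text{and either } x_a=z_a\ \text{ or }\ f(x_a)<f(z_a). \tag{8}$$

(ii). The balls $B(z_a,\varepsilon)$ cover $A$, so finitely many of them do, say those with $a\in A_0$. The finite set $D=\{x_a,z_a:a\in A_0\}$ belongs to $\mathcal D_\varepsilon$. By (8), $S(D)\subset\{x_a:a\in A_0\}$. Hence $d(p,H(D))>R$.

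(iii). In view of (ii), we may assume the second alternative in (B). To secure (DP), we move the points $x_a$ onto a discrete family of level sets of $\ell\circ f$. Let $\eta>0$ be so small that $\eta$ and $\eta':=(L_f+1)\eta/c$ do not exceed $\min\{\varepsilon_0,\varepsilon'-\varepsilon\}$. Put $\theta=c\eta\,\ell(k_0)/2>0$.

By (O), some $x''_a\in B(x_a,\eta)$ satisfies $f(x''_a)\ge f(x_a)+(c\eta/2)k_0$. Thus $\ell(f(x_a''))\ge\ell(f(x_a))+\theta$. By continuity, the segment from $x_a$ to $x''_a$ contains a point $x'_a$ with

$$\|x'_a-x_a\|<\eta,\qquad \ell(f(x'_a))\in\theta\mathbb Z .$$

The vector $y_a=f(x'_a)-f(x_a)+\eta k_0$ has norm less than $c\eta'$. By (O) and (8), there is $z'_a\in B(z_a,\eta')$ with

$$f(z'_a)\ge f(z_a)+y_a\ge f(x'_a)+\eta k_0>f(x'_a). \tag{9}$$

The set $D=\{x'_a,z'_a:a\in A\}$ satisfies $A\subset D+\varepsilon'B_X$ and $D\subset A+\varepsilon'B_X$.

To check (DP), take $z\in D$. By (9), there are indices $a$ with $f(x'_a)\le f(z)$. The corresponding numbers $\ell(f(x'_a))$ lie in $\theta\mathbb Z$, and they are bounded below by (B) and the Lipschitz property of $f$. So their minimum is attained at some index $\bar a$. If a point of $D$ had a value $<f(x'_{\bar a})$, then by (9) some $x'_a$ would have such a value, contrary to minimality. Hence $x'_{\bar a}\in S(D)$, and $D\in\mathcal D_{\varepsilon'}$.

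By (9), no $z'_a$ belongs to $S(D)$. Therefore $d(p,H(D))\ge R-L_h\eta$. Letting $\eta\to0$ and $R\to\rho(p,\varepsilon)$ proves (iii).

Formula (7) follows from (ii), or from (i) and (iii) with $\varepsilon'=\kappa\varepsilon$ for arbitrary $\kappa>1$. ■

**Remark 3.1** If $A$ is compact and $P$ is not stable, then (6) fails even for a compact-valued $F$ that is Lipschitz on all of $\mathbb R$ in the Hausdorff metric. Indeed, in the proof of Proposition 3.1 take $D_n$ finite and $\varepsilon_{n+1}<\varepsilon_n/3$. For $|u-\varepsilon_n|\le\varepsilon_n/2$ put $\sigma=1-2|u-\varepsilon_n|/\varepsilon_n$ and

$$F(u)=\{(1-\sigma)a+\sigma z:\ a\in A,\ z\in D_n,\ \|a-z\|\le\varepsilon_n\}.$$

Put $F(u)=A$ for all other $u$. Then $F$ has Lipschitz constant $2$ and $F(\varepsilon_n)=D_n$.

**Proposition 3.2** *For $p\in H$ and $\varepsilon>0$,*

$$\rho(p,\varepsilon)\le L_h\varepsilon+\varphi(p,2L_f\varepsilon).$$

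*If (O) holds and $\varepsilon\le\varepsilon_0$, then also $\varphi(p,c\varepsilon)\le\rho(p,\varepsilon)$.*

**Proof.** Fix $a\in A$. For the first inequality it suffices to show that $\Sigma(a,\varepsilon)\subset\Lambda(a,2L_f\varepsilon)+\varepsilon B_X$. The right-hand side contains $B(a,\varepsilon)$. Let $x\in B(x',\varepsilon)$ with $x'\in A$, and let $f(x)<f(z)$ with $z\in B(a,\varepsilon)$. By (1),

$$\delta(x',a)\le\delta(x',x)+\delta(x,z)+\delta(z,a)<2L_f\varepsilon ,$$

as required.

For the second inequality we show that $\Lambda(a,c\varepsilon)\subset\Sigma(a,\varepsilon)$. If $x\in\Lambda(a,c\varepsilon)$, then $f(x)\le f(a)+y$ for some $y$ with $\|y\|<c\varepsilon$. Choose $\eta>0$ with $\|y+\eta k_0\|<c\varepsilon$. By (O), some $z\in B(a,\varepsilon)$ satisfies $f(z)\ge f(a)+y+\eta k_0>f(x)$. ■

## 4 Lower Lipschitz continuity of efficient points and solutions

We recall the standing assumptions: $f$ is Lipschitz on $X$, $A$ has (DP), and $H$ stands for $S$ or $E$.

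**Theorem 4.1**

*(i) Let (DS) hold on $P\subset H$ with constant $\tau$. Then for every admissible $F$ and all $u$ near $u_0$,*

$$d(p,H(F(u)))\le\Big(L_h+\frac{4L_f}\tau\Big)L_c\|u-u_0\|\quad\text{for all }p\in P. \tag{10}$$

*If each point of $P$ is the image under $h$ of a $\tau$-sharp point, the factor $4$ may be replaced by $2$.*

*(ii) Assume that (O) and (B) hold and that $h(A)$ is complete. The last two assumptions are satisfied if $A$ is compact. Then $H\circ F$ is lower Lipschitz at $u_0$ for every admissible $F$ if and only if (DS) holds on $H$ with some constant. In that case, for every $N>\lambda(H)/c$, (DS) holds on $H$ with*

$$1/\tau=4N(1+2MN). \tag{11}$$

**Proof.** (i). By Theorem 3.1 (i) and Propositions 3.2 and 2.1, for $p\in P$ and $\varepsilon\le\tau r_0/(2L_f)$,

$$w(p,\varepsilon)\le L_h\varepsilon+\varphi(p,2L_f\varepsilon)\le\Big(L_h+\frac{4L_f}\tau\Big)\varepsilon .$$

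Taking $\varepsilon=L_c\|u-u_0\|$ gives (10). The second bound of Proposition 2.1 gives the factor $2$.

(ii). Sufficiency is contained in (i). Conversely, let $H$ be stable. Then $\lambda(H)<\infty$ by Proposition 3.1. By Proposition 3.2 and (7), every nonempty $P\subset H$ satisfies

$$\limsup_{t\to0^+}\ \sup_{p\in P}\frac{\varphi(p,t)}t\le\frac{\lambda(P)}c. \tag{12}$$

Hence (L) holds on $H$ for every $N>\lambda(H)/c$, and Proposition 2.2 applies. ■

**Remark 4.1** Hypothesis (iii) of [3, Theorem 4.1] reads $\delta(x,x_0)\ge\tau\|x-x_0\|$ for all $x_0\in S$ and $x\in A$ with $f(x)\ne f(x_0)$. It makes every solution $(\tau/L_f)$-sharp relative to $h=f$. Theorem 4.1 (i) then gives the constant $L_fL_c+2L_f^2L_c/\tau$ found in [3] for efficient points. By Example 2.1, (DS) is strictly weaker than that hypothesis.

If $f$ is injective on $S$, we likewise recover the constant $L_c+2L_fL_c/\tau$ of [3] for solutions, without assuming sharpness for the perturbed problems. The statement for solutions in [3] also allows several solutions with equal values. That case relies on an assumption about the particular $F$ and is not covered here.

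**Remark 4.2** Condition (O) cannot be omitted from (ii). Take $X=Y=\mathbb R$, $\mathcal K=\mathbb R_+$, $A=[-1,1]$, $f(x)=\min\{x^2,1\}$ and $h=\mathrm{id}$. Then $\Sigma(0,\varepsilon)=(-\varepsilon,\varepsilon)$ for $\varepsilon\le 1$, so $S=\{0\}$ is stable, while (DS) fails. For compact $A$, formula (7) decides stability without (O).

In two cases the converse holds on arbitrary subsets, including single points, with a linear bound.

**Theorem 4.2** *Assume (O) and (B). Let $P\subset H$ be stable and let $N>\lambda(P)/c$.*

*(i) Let $h=f$, let $f(A)$ be complete, and let some $\ell\in Y^*$ of norm $b$ satisfy $\|k\|\le\ell(k)$ on $\mathcal K$. Then (DS) holds on $P$ with $1/\tau=4bN+b+1$.*

*(ii) Let $h=\mathrm{id}$, let $A$ be convex and let $f$ be $\mathcal K$-convex. Then every point of $P$ is $\tau$-sharp with $1/\tau=2N$.*

**Proof.** By (12), condition (L) holds on $P$. Apply Proposition 2.3 or Proposition 2.4, respectively. ■

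A functional $\ell$ as in (i) always exists when $Y$ is finite-dimensional. For solutions of nonconvex problems, the quadratic growth in (11) cannot be reduced, even for a linear objective.

**Example 4.1** Let $X=\mathbb R^3$ and $Y=\mathbb R^2$ with the maximum norms, $\mathcal K=\mathbb R^2_+$, $f(x)=(x_1,x_2)$ and $h=\mathrm{id}$. Then $L_f=M=1$, and (O) holds with $c=1$. For each $m\ge1$ we construct a compact set $A$ such that

$$\lambda(S)\le13m,\qquad\text{while (DS) on $S$ requires }\ 1/\tau\ge m^2/5 .$$

Put $Z=\{0\}\cup\{(1+1/m)^{-j}:j=0,1,\dots\}$. For $v\in[0,1]$ define

$$\zeta(v)=d(v,Z),\qquad \eta(v)=\frac{\zeta(v)}m+\frac v{m^3},$$

$$s(v)=(v,-v,0),\qquad x(v)=s(v)+\eta(v)\,(1,1,m^2).$$

Let $A=\{s(v),x(v):v\in[0,1]\}$. We have

$$\delta(s(v),s(v'))=|v-v'|,\qquad\delta(x(v),s(v'))=|v-v'|+\eta(v).$$

Since $x(0)=s(0)$ and $f(s(v))<f(x(v))$ for $v>0$, it follows that $S=s([0,1])$. Each $\bar v\in(0,1]$ lies in a closed interval $I$ between consecutive points of $Z$, whose length is between $\bar v/(2m)$ and $\bar v/m$.

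We claim that $\varphi(s(\bar v),t)\le6mt$ for all $\bar v\in[0,1]$ and $t>0$.

Suppose first that $\bar v\le4m^2t$. Let $v'$ be the left endpoint of $I$, with $v'=0$ if $\bar v=0$. Then $|v'-\bar v|\le4mt$. So the first two coordinates of any point of $\Lambda(s(v'),t)$ differ from those of $s(\bar v)$ by at most $t+4mt$. Its third coordinate is either $0$ or, for some $v$ with $|v-v'|<t$,

$$m^2\eta(v)=m\zeta(v)+\frac vm\le mt+\frac{\bar v+t}m\le6mt .$$

Suppose next that $\bar v>4m^2t$. Then $I$ is longer than $2mt$, so it contains a point $v'$ with $|v'-\bar v|\le mt$ and $\zeta(v')\ge mt$. For every $v\in[0,1]$,

$$|v-v'|+\eta(v)\ge\frac{|v-v'|+\zeta(v)}m\ge\frac{\zeta(v')}m\ge t .$$

Hence $\Lambda(s(v'),t)$ contains only points $s(v)$ with $|v-v'|<t$, and these are within $2mt$ of $s(\bar v)$.

This proves the claim. Theorem 3.1 (i) and Proposition 3.2 now give $\lambda(S)\le1+12m\le13m$.

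Finally, let $0<r\le1/3$. A $(\tau,r)$-sharp point within distance $r$ of $s(2r)$ has the form $s(v)$ with $r\le v\le3r$. For such $v$,

$$0<\eta(v)\le\frac v{2m^2}+\frac v{m^3}\le\frac{5r}{m^2}.$$

Inequality (2) at $x(v)$ reads $\eta(v)\ge\tau\min\{m^2\eta(v),r\}$. Therefore $\tau\le5/m^2$.

## 5 Piecewise linear multicriteria problems

Consider now the problem

$$(PLMP)\qquad\mathcal K-\min f(x)\quad\text{subject to }x\in A,$$

where $A\subset\mathbb R^n$ is a nonempty finite union of polytopes, $\mathcal K\subset\mathbb R^k$ is a nonzero pointed polyhedral cone, and $f:\mathbb R^n\to\mathbb R^k$ is continuous and piecewise affine with finitely many polyhedral pieces. This class contains all mixed-integer linear multicriteria problems with nonempty bounded feasible set. It also contains Example 2.1, so uniform sharpness may fail. We use maximum norms, which affects only the constants.

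A set is *semilinear* if it is a finite Boolean combination of affine half-spaces. By Fourier–Motzkin elimination, projections of semilinear sets are semilinear, see [8, Chapter 1]. Hence any set defined from semilinear sets by Boolean operations and quantifiers over real variables is semilinear.

Let $S^1$ be the set of solutions $x$ with $A\cap f^{-1}(f(x))=\{x\}$. In the next theorem the sets $F(u)$, $u\ne u_0$, need not be polyhedral.

**Theorem 5.1** *For (PLMP) the following hold.*

*(i) Condition (DS) holds on $E$, and $E\circ F$ is lower Lipschitz at $u_0$ for every admissible $F$.*

*(ii) If $S^1$ is dense in $S$, then (DS) holds on $S$, and $S\circ F$ is lower Lipschitz at $u_0$ for every admissible $F$.*

*(iii) If (O) holds and $S\circ F$ is lower Lipschitz at $u_0$ for every admissible $F$, then $S^1$ is dense in $S$.*

**Proof.** In case (i) take $h=f$ and $S^*=S$. In case (ii) take $h=\mathrm{id}$ and $S^*=S^1$. In both cases $h(S^*)$ is dense in $H$. Put $\Phi(t)=\sup_{p\in H}\varphi(p,t)$, which is finite because $A$ is bounded.

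We first show that $\Phi(t)\to0$ as $t\to0^+$. Let $\bar x\in S^*$, and let $x_j\in A$ satisfy $\delta(x_j,\bar x)\to0$. Each cluster point $x$ of $(x_j)$ lies in $A$ and satisfies $f(x)\le f(\bar x)$. Hence $f(x)=f(\bar x)$, and so $h(x)=h(\bar x)$. By compactness of $A$,

$$\sup_{x\in\Lambda(\bar x,t)}\|h(x)-h(\bar x)\|\to0\quad\text{as }t\to0^+. \tag{13}$$

Given $\eta>0$, the bounded set $H$ has a finite $\eta$-net contained in $h(S^*)$. Applying (13) to the corresponding finitely many points of $S^*$, we get $\Phi(t)\le2\eta$ for small $t$.

Next, the set $S$ and the relation $\delta(x,a)<t$ are semilinear. The number $\Phi(t)$ is the infimum of all $R$ such that

$$\forall x_0\in S\ \ \exists a\in A\ \ \forall x\in A:\qquad \delta(x,a)<t\ \Longrightarrow\ \|h(x)-h(x_0)\|\le R .$$

Thus the graph of $\Phi$ is semilinear, and $\Phi$ is affine on some interval $(0,t^*]$. Since $\Phi(t)\to0$, we have $\Phi(t)=N_0t$ there, for some $N_0\ge0$.

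So (L) holds on $H$ with $N=N_0+1$. Proposition 2.2 gives (DS), and Theorem 4.1 (i) completes the proof of (i) and (ii).

For (iii), Theorem 4.1 (ii) gives (DS) on $S$. By (2), every point that is $(\tau,r)$-sharp relative to $h=\mathrm{id}$ belongs to $S^1$. ■

**Corollary 5.1** *In (PLMP), let $A$ be a polytope and $f(x)=Cx$, where $C$ is a $k\times n$ matrix of rank $k$. Then $S\circ F$ is lower Lipschitz at $u_0$ for every admissible $F$ if and only if $C$ is injective on $S$.*

**Proof.** Injectivity on $S$ means that $S^1=S$, so it is sufficient by Theorem 5.1 (ii). Conversely, (O) holds because $C$ is surjective. If $S$ is stable, then all solutions are $\tau$-sharp for some $\tau>0$ by Theorem 4.2 (ii), and hence belong to $S^1$. ■

**Remark 5.1** Without injectivity the conclusion can fail even for polytope-valued $F$. Take $Cx=(x_1,x_2)$, $\mathcal K=\mathbb R^2_+$ and

$$F(u)=\{(x_1+ux_3,\,x_2,\,x_3):x\in[0,1]^3\}.$$

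Then $S(F(0))=\{0\}\times\{0\}\times[0,1]$, while $S(F(u))=\{0\}$ for $u>0$. The assertion on solutions in [3, Theorem 5.1] therefore needs an additional hypothesis. For polytopes and matrices of full row rank, Corollary 5.1 supplies one.
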